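# AN ELEMENTARY PROOF OF UNIVERSAL APPROXIMATION FOR BOUNDARY EHRENPREIS–PALAMODOV GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the universal approximation theorem for Boundary Ehrenpreis–Palamodov Gaussian Processes (B-EPGPs). The theorem concerns smooth solutions of $A_0(\partial')u+\partial_n^2u=0$ on a halfspace with a Dirichlet or Neumann condition, and its existing proof invokes the Ehrenpreis–Palamodov theorem. Our proof uses Fourier series and ordinary differential equations (ODEs) with constant coefficients. It covers operators $A_0$ of any order with complex coefficients, and all derivatives converge up to the boundary.

## 1 Introduction

A Gaussian process built from exact solutions of a partial differential equation (PDE) can only learn functions in the closed span of its features. For B-EPGPs, the features are combinations of exponentials that satisfy both a PDE and a boundary condition. Theorem 1 of Anonymous (2026) asserts that, for a large class of halfspace problems, their closed span contains every smooth solution.

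The proof given there reflects the solution across the boundary and applies the Ehrenpreis–Palamodov theorem in the whole space. That citation contains the difficulty. Indeed, splitting a whole-space solution into its odd and even parts shows that the halfspace theorem, in turn, implies the density of exponential solutions in the whole space.

This paper constructs the approximants directly. The idea is to cut the solution off, expand it in a Fourier series, and **sum the series one lattice line at a time**. Once the cutoff error is split by coordinate direction, each line sums to a solution of an ODE, and so to finitely many exponentials.

We contribute the following:

1. A complete proof of about one page, which needs no distributions, duality, complex function theory, or commutative algebra.
2. As a by-product, a countable set of frequencies for each cube that serves all solutions at once, with an error that decays faster than any power of the number of features.

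Section 2 fixes notation and Section 3 discusses earlier work. Section 4 explains the construction and states Theorem 1. The entire proof is in Appendix A.

## 2 The Problem

Let $n\ge2$, write $x=(x',x_n)$, and put $H=\mathbb R^{n-1}\times[0,\infty)$. (For $n=1$ the problem is an elementary ODE.) For an arbitrary complex polynomial $A_0$ in $n-1$ variables, set $A(z)=A_0(z')+z_n^2$. We study complex-valued $u\in C^\infty(H)$ satisfying

$$
\begin{cases}A(\partial)u=0&\text{for }x_n>0,\\ B(\partial)u=0&\text{for }x_n=0.\end{cases}\tag{BVP}
$$

In the Dirichlet case, $B(\partial)=1$ and we put $\varepsilon=-1$. In the Neumann case, $B(\partial)=\partial_n$ and we put $\varepsilon=1$.

For each $z'\in\mathbb C^{n-1}$, the B-EPGP basis contains the sums $\sum_z w_ze^{x\cdot z}$ over the zeros $z=(z',z_n)$ of $A$, subject to $\sum_zB(z)w_z=0$. Here $x\cdot z=\sum_j x_jz_j$. In our setting these sums are exactly the multiples of

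$$
b(x;z)=e^{x'\cdot z'}\left(e^{x_nz_n}+\varepsilon e^{-x_nz_n}\right),\qquad z\in\mathbb C^n,\quad A(z)=0.\tag{Basis}
$$

The question is whether their span is dense among the solutions of (BVP). We use the Fréchet topology of $C^\infty(H)$, defined by the seminorms

$$
\|u\|_{r,R}=\max_{|\alpha|\le r}\ \max_{x\in H\cap[-R,R]^n}|\partial^\alpha u(x)|.
$$

## 3 Related approaches to approximation by exponential solutions

Malgrange (1956) proved that exponential-polynomial solutions of a scalar constant-coefficient PDE are dense among its smooth solutions on a convex open set. Ehrenpreis (1970) and Palamodov (1970) treat systems, and Harkonen et al. (2023) built Gaussian process priors on their theorem. Huang et al. (2024) obtained halfspace density for the heat and wave equations, and Anonymous (2026) stated it for the class considered here. Our first and last steps, reflection and symmetrization, are classical, and we take them from the latter paper.

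The shortest earlier route we know replaces Ehrenpreis–Palamodov by Malgrange's scalar theorem and its textbook proof (Hörmander, 1990, Section 7.3). There, the Hahn–Banach theorem reduces the problem to a compactly supported distribution that annihilates the exponential-polynomial solutions. One shows that its Fourier–Laplace transform divided by the symbol is entire, estimates the growth of the quotient, and applies the Paley–Wiener–Schwartz theorem. To reach (Basis), one must also show that polynomial factors are unnecessary. Our argument has none of these steps.

Shifting the Fourier lattice so that one can divide by the symbol is an idea of Dadok & Taylor (1981), who used it to prove local solvability. Hähner (1996) uses a related device. We prove the version we need, which is especially easy because $A$ is quadratic in $z_n$.

Splitting a solution into pieces attached to the sides of a box is familiar from separation of variables. Galante et al. (2025) use such pieces for the Helmholtz equation. Leont'ev (1974) decomposed holomorphic functions on a convex polygon into periodic functions, and exponential series with prescribed frequencies have a large literature (Korobeinik, 1981). Our contribution is to split the *cutoff error* by direction and combine this with the shifted lattice. This requires no well-posed problem on the box, so the type of the PDE plays no role. We are not aware of an earlier density proof along these lines.

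## 4 The line summation method

Let $v$ solve $A(\partial)v=0$ in $\mathbb R^n$, and let $\chi$ be a product of one-variable cutoffs, each equal to $1$ on $[-R,R]$. The product rule gives

$$
A(\partial)(\chi v)=f_1+\dots+f_n,\qquad f_j=0\ \text{ on the whole slab }|x_j|\le R.
$$

Expand both sides in a Fourier series on a larger cube and divide by the symbol $A$. This writes $\chi v$ as a sum of $n$ series, the $j$th of which solves the homogeneous PDE on the $j$th slab.

In the $j$th series, group the terms whose frequencies differ only in the $j$th coordinate. Each group is an exponential times a function of $x_j$ alone, and on the slab that function solves a homogeneous ODE. Each group is therefore a finite combination of exponential solutions of the PDE.

Two things are needed: the divisors must not be too small, and the ODEs must have simple characteristic roots. One shift of the frequency lattice provides both.

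### 4.1 Theoretical result

**Theorem 1** (Universal approximation; Anonymous, 2026). *Let $A(\partial)=A_0(\partial')+\partial_n^2$, and let $B(\partial)$ be $1$ or $\partial_n$. In the Dirichlet case, assume that $A_0$ is not the zero polynomial. Then every solution $u\in C^\infty(H)$ of (BVP) is a limit, in the Fréchet topology, of finite linear combinations of the functions (Basis).*

The single exclusion is absent from the original statement, but it is necessary. If $A_0=0$, every Dirichlet basis function vanishes identically, while $u=x_n$ solves (BVP). Appendix C.2 of Anonymous (2026) tacitly assumes $A_0\ne0$, since it treats the zero set of $A_0$ as a null set. Theorem 1 thus covers every case in which the original assertion is true.

### 4.2 Example: heat PDE with Dirichlet condition

Take $A(z)=z_2^2-z_1$ and $R=1$. On the shifted lattice of points $(2+ik_1,\,1+ik_2)$, $k\in\mathbb Z^2$, the symbol has real part $-1-k_2^2$. Every divisor therefore has modulus at least $1$.

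The complex line $z_1=2+im$ meets $\{A=0\}$ at the two simple roots $z_2=\pm\sqrt{2+im}$. The line $z_2=1+im$ meets it at $z_1=(1+im)^2$. The method thus expands every smooth Dirichlet solution, on $[-1,1]\times[0,1]$, in the features

$$
e^{(2+im)x_1}\sinh\big(\sqrt{2+im}\;x_2\big),\qquad e^{(1+im)^2x_1}\sinh\big((1+im)x_2\big),\qquad m\in\mathbb Z.
$$

## 5 Conclusions and limitations

Universal approximation for B-EPGPs follows from regrouping a Fourier series. The same argument handles elliptic, parabolic, hyperbolic, and higher-order equations, and it identifies frequencies that suffice on a given cube.

**Limitations.** We do not address the conjectured extension to arbitrary pairs $A,B$. As in the original theorem, the frequencies are complex, so the result does not justify restricting them to be purely imaginary. We make no claim about numerical conditioning.

## AI use statement

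This paper, including its proof, was produced by an AI system. The proof has not been formally verified.

## A Mathematical background and proofs

### A.1 Fourier series and ODEs

Write $e_j$ for the coordinate vectors and $|k|=\max_j|k_j|$. Given $R>0$ and $\theta\in\mathbb R^n$, put

$$
Q=[-R,R]^n,\qquad T=(-\pi R,\pi R)^n,\qquad \zeta(k)=\theta+ik/R\quad(k\in\mathbb Z^n).
$$

We use two textbook facts.

**Fourier series.** For $g\in C_c^\infty(T)$, the ordinary Fourier expansion of $e^{-x\cdot\theta}g$ gives

$$
g(x)=\sum_{k\in\mathbb Z^n}\hat g(k)\,e^{x\cdot\zeta(k)}\quad\text{on }T,\qquad \hat g(k)=(2\pi R)^{-n}\int_Tg(x)\,e^{-x\cdot\zeta(k)}\,dx.
$$

Integration by parts shows that $\hat g(k)$ decays faster than any power of $|k|$, and that $A(\partial)g$ has coefficients $A(\zeta(k))\hat g(k)$.

**ODEs.** If a nonzero polynomial $P$ has no multiple root, then every solution of $P(d/dt)h=0$ on an interval is a linear combination of the functions $e^{\lambda t}$ with $P(\lambda)=0$. For constant $P$, this means $h=0$.

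### A.2 Proof of Theorem 1

*Proof.* Fix $R>0$. Since the seminorms increase with $r$ and $R$, it suffices to approximate $u$, with all derivatives, uniformly on $H\cap Q$. Choose $\rho\in C_c^\infty((-\pi R,\pi R))$ equal to $1$ on $[-R,R]$.

If $A_0=0$, we are in the Neumann case and $u$ depends only on $x'$. The Fourier series of $\rho(x_1)\cdots\rho(x_{n-1})u$ then gives the approximation, because $e^{x'\cdot z'}=\frac12b(x;(z',0))$. From now on, let $A_0\neq0$.

**Step 1: Reflect.** Extend $u$ to a function $v$ on $\mathbb R^n$ by $v(x',-x_n)=\varepsilon u(x',x_n)$ for $x_n>0$. The PDE holds up to the boundary by continuity, so for every $m\ge0$,

$$
\partial_n^{2m}B(\partial)u=(-A_0(\partial'))^mB(\partial)u=0\quad\text{on }\{x_n=0\}.
$$

Thus the normal derivatives of even order (Dirichlet) or odd order (Neumann) vanish on the boundary, as do their tangential derivatives. These are exactly the derivatives whose sign the extension reverses. Hence $v\in C^\infty(\mathbb R^n)$. Since $A$ is even in $z_n$, we have $A(\partial)v=0$ everywhere.

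**Step 2: Shift the lattice.** We choose $\theta$ so that, for all $k\in\mathbb Z^n$ and $1\le j\le n$,

- (a) $|A(\zeta(k))|\ge(1+|k|)^{-n}$;
- (b) the polynomial $P_{j,k}(\lambda)=A(\zeta(k)+\lambda e_j)$ has no multiple root.

The real zeros of a nonzero polynomial form a null set. We can therefore fix $\theta'\in\mathbb R^{n-1}$ with $A_0(\theta'+ik'/R)\ne0$ for all $k'\in\mathbb Z^{n-1}$. Write this number as $-s_{k'}^2$, with $\operatorname{Re}s_{k'}\ge0$. Then $P_{n,k}(\lambda)=(\theta_n+ik_n/R+\lambda)^2-s_{k'}^2$ has distinct roots, whatever $\theta_n$ is.

For $j<n$, we have $P_{j,k}(\lambda)=p(\lambda)+(\theta_n+ik_n/R)^2$, where the polynomial $p$ does not depend on $\theta_n$. A multiple root forces $-(\theta_n+ik_n/R)^2$ to be a critical value of $p$. Every polynomial, including a constant one, has finitely many critical values. So (b) excludes only countably many $\theta_n$.

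The intervals with centers $\operatorname{Re}s_{k'}$ and radii $(1+|k'|)^{-n}$, for $k'\in\mathbb Z^{n-1}$, have finite total length. Choose $\theta_n\ge1$ outside these intervals and outside the countable set. Bounding each factor below by the modulus of its real part gives (a):

$$
|A(\zeta(k))|=\left|\theta_n+\tfrac{ik_n}{R}-s_{k'}\right|\,\left|\theta_n+\tfrac{ik_n}{R}+s_{k'}\right|\ \ge\ (1+|k'|)^{-n}\cdot1.
$$

**Step 3: Cut off and divide.** Let $\chi(x)=\rho(x_1)\cdots\rho(x_n)$, and expand $A(\partial)(\chi v)$ by the product rule. Apart from $\chi A(\partial)v=0$, every term contains a derivative of positive order of some $\rho(x_j)$. Assigning each term to the least such $j$ gives

$$
A(\partial)(\chi v)=f_1+\dots+f_n,\qquad f_j\in C_c^\infty(T),\qquad f_j=0\ \text{ for }|x_j|\le R.
$$

Hence $A(\zeta(k))\,\widehat{\chi v}(k)=\sum_j\hat f_j(k)$. Since $\chi=1$ on $Q$,

$$
v(x)=\sum_{j=1}^n\ \sum_{k\in\mathbb Z^n}\frac{\hat f_j(k)}{A(\zeta(k))}\,e^{x\cdot\zeta(k)}\qquad\text{on }Q.\tag{Series}
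$$

By (a), these coefficients decay faster than any power of $|k|$. The series and all its termwise derivatives therefore converge absolutely and uniformly on $Q$, and we may group the terms freely.

**Step 4: Sum along lines.** Fix $j$, and fix $k$ with $k_j=0$. In the $j$th series, the terms indexed by the line $k+\mathbb Ze_j$ add up to $e^{x\cdot\zeta(k)}h(x_j)$, where

$$
h(t)=\sum_{m\in\mathbb Z}\frac{\hat f_j(k+me_j)}{P_{j,k}(im/R)}\,e^{imt/R}.
$$

For $|t|\le R$, termwise differentiation gives

$$
P_{j,k}\!\left(\tfrac{d}{dt}\right)h(t)=\sum_{m\in\mathbb Z}\hat f_j(k+me_j)\,e^{imt/R}=(2\pi R)^{1-n}\int_{\{x_j=t\}}f_j(x)\,e^{-x\cdot\zeta(k)}\prod_{l\ne j}dx_l=0.
$$

The middle equality is Fourier inversion in $t$: by Fubini's theorem, the normalized integral has $m$th Fourier coefficient $\hat f_j(k+me_j)$. The last equality holds because $f_j$ vanishes for $|x_j|\le R$.

The polynomial $P_{j,k}$ is nonzero by (a) and has no multiple root by (b). So on $[-R,R]$ we have $h(t)=\sum_\lambda c_\lambda e^{\lambda t}$, summed over its roots. On $Q$, the line therefore sums to the finite combination

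$$
\sum_\lambda c_\lambda\,e^{x\cdot(\zeta(k)+\lambda e_j)},\qquad\text{where }A(\zeta(k)+\lambda e_j)=P_{j,k}(\lambda)=0.
$$

**Step 5: Symmetrize.** Let $v_N$ be the sum of these combinations over all $j$ and all $k$ with $k_j=0$ and $|k|\le N$. By Step 3, $v_N\to v$ uniformly on $Q$ with all derivatives. Since $v(x',-x_n)=\varepsilon v(x)$, the functions

$$
u_N(x)=\tfrac12\big(v_N(x',x_n)+\varepsilon\,v_N(x',-x_n)\big)
$$

converge to $v$ in the same sense. This operation sends $e^{x\cdot z}$ to $\frac12b(x;z)$, so each $u_N$ is a finite linear combination of the functions (Basis). As $v=u$ on $H$, the proof is complete. $\square$

### A.3 Frequencies and rate

Let $A_0\ne0$. The shift $\theta$ was chosen using only $A$ and $R$, so the frequencies of $u_N$ do not depend on $u$. There are at most $n\,(\deg A)(2N+1)^{n-1}$ of them. Every term of (Series) omitted from $v_N$ has index $|k|>N$. The decay of the coefficients therefore gives

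$$
\|u-u_N\|_{r,R}=O(N^{-q})\qquad\text{for all }r,q\in\mathbb N,
$$

with a constant depending on $u,A,R,r,q$. This is the by-product stated in Section 1.
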